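# Smoothed Adversarial Linear Contextual Bandits with Knapsacks Have a Horizon-Free Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In smoothed adversarial linear contextual bandits with knapsacks (LinCBwK), an adaptive adversary chooses contexts in $\mathbb R^m$ and nature adds Gaussian noise of variance $\sigma^2$. For $d$ resources and horizon $T$, Sivakumar, Zuo and Banerjee (2022) proved an $O(d\log T)$ competitive ratio, with an additive loss of order at least $\sqrt T$ and a budget of order $T^{3/4}$. We show that smoothing removes the horizon from the ratio and caps its dependence on $d$. For the standard choice $\sigma^2=1/m$ and nonnegative outcomes, a greedy algorithm has ratio
$$O\big(\min\{\log(md),\ m^{1/4}\log^{3/4}m\}\big)$$
against the best dynamic policy. It has no additive loss, and its budget requirement is polylogarithmic in $T$. We prove a lower bound of $\Omega(\min\{\log(md),m^{1/4}\log^{1/2}m\})$. We also treat contexts whose perturbed means are negative, with negative consumption not refunded. There we obtain ratio $O(\log d+\min\{m,\log T\})$ for every consumption matrix and $O(\log(md))$ for nonnegative matrices, with additive loss $\tilde O(m\sqrt T)$.

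## 1. Introduction

A learner with a budget must decide how much to save for opportunities it has not yet seen. An adversary can offer better and better opportunities and then stop without warning, so the learner has to hedge over the scale of the optimum. This hedging produces the $\log T$ factor in adversarial bandits with knapsacks (BwK) (Immorlica et al., 2019). We ask whether the factor survives a small random perturbation of the adversary's input.

**Smoothed LinCBwK.** In LinCBwK (Agrawal & Devanur, 2016), the mean reward and the $d$ mean consumptions of an arm are unknown linear functions of its context. Each resource has budget $B$. Sivakumar, Zuo and Banerjee (2022), henceforth SZB, introduced the version with adversarial contexts and Gaussian perturbations. For unstructured parameters, $\sigma^2=1/m$ and $B=\Omega(T^{3/4})$, their main result (Theorem 3 there) is
$$\mathrm{REW}\ \ge\ \frac{\mathrm{OPT}}{16d\lceil\log T\rceil}-\tilde O\Big(\Big(\frac{\mathrm{OPT}}B+1\Big)m\sqrt T\Big).\tag{1}$$
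They use the perturbations to estimate the parameters. We show that the perturbations also make the allocation problem easier.

**Admissible and Arbitrary Contexts.** The model of SZB has nonnegative outcomes with linear means. Both properties can hold only at a context whose linear means are all nonnegative. We call such a context *admissible*. A Gaussian context is inadmissible with positive probability, so a guarantee must either concern runs in which all contexts are admissible or extend the model. We do both.

- On admissible runs, Theorem 1 gives a ratio bounded in terms of $\sigma$ alone, with no additive loss.
- For $\sigma^2=1/m$, Theorem 2 shows that this ratio is optimal up to a constant when $\log d\le m^{1/4}\log^{1/2}m$, and up to $O(\log^{1/4}m)$ for larger $d$.
- For arbitrary contexts, when negative consumption is not refunded, Theorem 3 gives a ratio that stays bounded as $T\to\infty$.

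**LinCBwK Algorithms.** Our algorithms maximize estimated reward minus priced consumption. The price level grows exponentially with the load, so the ratio is governed by the logarithm of the price range. We show that smoothing confines the useful prices to a range whose logarithmic length does not depend on $T$.

To cap the dependence on $d$, we weight the resources using a Steiner point. The instability of this point is proportional to the Gaussian width of the consumption parameters. On admissible runs, almost every pull consumes at least a constant times $\sigma$ times that same width, on average over a fixed weighting of the resources. The width therefore cancels.

**Comparison with Prior Work.** Table 1 lists the closest results. Kesselheim & Singla (2020) improved the ratio of Immorlica et al. (2019) to $O(\log d\log T)$. Both papers have adversarial outcomes and a fixed distribution as the benchmark. Castiglioni et al. (2022) obtain ratio $T/B$, which is bounded only for linear budgets. Sarkar & Sinha (2026) study realizable rewards with adversarial contexts, but allow the budget to be exceeded. For online packing with known data, Buchbinder & Naor (2009) give a ratio logarithmic in $d$ times the spread of the coefficients. Truncating the coefficients at $1/\mathrm{poly}(T)$ turns this into $\log(dT)$, which is still unbounded in both $d$ and $T$.

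*Table 1. Competitive ratios, with $\sigma^2=1/m$ in the smoothed rows. Here $\gamma$ is the distance from the origin to the convex hull of the consumption parameters. Blank entries are not compared.*

| Setting | Ratio | Additive loss | Budget |
|---|---|---|---|
| Adversarial BwK (Immorlica et al., 2019) | $O(d\log T)$ | | |
| Adversarial BwK (Kesselheim & Singla, 2020) | $O(\log d\log T)$ | | |
| Smoothed LinCBwK (SZB) | $O(d\log T)$ | $\tilde O((\mathrm{OPT}/B+1)m\sqrt T)$ | $\Omega(T^{3/4})$ |
| Admissible runs (Theorem 1) | $O(\min\{\log(md),m^{1/4}\log^{3/4}m\})$ | none | $\tilde\Omega(m^5)$ |
| Admissible runs (Theorem 2) | $\Omega(\min\{\log(md),m^{1/4}\log^{1/2}m\})$ | | |
| Arbitrary contexts (Theorem 3) | $O(\log d+\min\{\log\frac m\gamma,m,\log T\})$ | $\tilde O(m\sqrt T)$ | $\max\{T^{3/4},\tilde\Omega(m\sqrt T)\}$ |

Smoothed contextual bandits were introduced by Kannan et al. (2018). Coester & Umenberger (2025) show that smoothing improves competitive ratios for metric problems such as $k$-server. Kesselheim et al. (2024) seek packing ratios governed by an intrinsic dimension instead of the number of constraints.

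Several of our tools are borrowed. Exponential prices go back to Awerbuch et al. (1993). Gaussian smoothing of a maximum is the perturbed-leader potential (Abernethy et al., 2014). Bounding the movement of a Steiner point by the change of a monotone potential is the method of Bubeck et al. (2020) and Sellke (2020) for convex body chasing. Optimistic estimates and estimation of the price scale from a warm start follow Agrawal & Devanur (2016). Our lower bound embeds two known constructions in $\mathbb R^m$: halving (Azar et al., 1995; Kesselheim & Singla, 2020) and increasing rewards with an unknown stopping time (Immorlica et al., 2019).

**Notations:** $\|\cdot\|$ is the Euclidean norm, $y_+=\max\{y,0\}$, and $z\sim\mathcal N(0,I_m)$. The letter $C$ denotes an absolute constant that may change between occurrences. Tildes hide logarithmic factors. With $K$ arms and confidence parameter $\delta\in(0,1)$, put
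$$\ell=\log(3dKT/\delta),\qquad \beta=2+\sigma\sqrt{2\ell}.$$

## 2. Smoothed LinCBwK

Throughout, $m\ge4$, $0<\sigma^2\le1/m$ and $B\le T$. The reward parameter $\mu$ and the columns $w_1,\dots,w_d$ of the consumption matrix $W$ are unknown unit vectors.

In round $t$, the adversary chooses base contexts $\nu_t(a)$, $a\in[K]$, in the unit ball, as a function of the history. The learner sees
$$x_t(a)=\nu_t(a)+g_t(a),$$
where the $g_t(a)\sim\mathcal N(0,\sigma^2I)$ are fresh and independent. It then pulls an arm $a_t$ or takes the no-op, which has zero context and zero outcomes.

A pull with context $x$ reveals a reward with mean $\mu\cdot x$ and a consumption vector with mean $W^\top x$. It charges resource $j$ a nonnegative amount with mean $(w_j\cdot x)_+$. Each of these scalars, minus its mean, is conditionally 1-sub-Gaussian. The learner must stop once a cumulative charge exceeds $B$. We analyze our algorithms without this rule and show that, with high probability, it is never triggered.

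**Admissible runs.** A context $x$ is admissible if $\mu\cdot x\ge0$ and $W^\top x\ge0$. Let $\mathcal A$ be the event that all $KT$ contexts are admissible. At admissible contexts the charge may be taken equal to the observed consumption, which gives the model of SZB. Statements about $\mathcal A$ do not depend on how outcomes are defined elsewhere.

If all base means are at least $\sigma\sqrt{2\ell}$, then $\Pr(\mathcal A)\ge1-\delta$. For fixed $\sigma$, however, $\Pr(\mathcal A)\to0$ as $T\to\infty$. Section 5 covers that regime.

**Benchmark.** As in SZB, $\mathrm{REW}=\sum_t\mu\cdot x_t(a_t)$. An *allocation* is a family $p_t(a)\ge0$ with $\sum_ap_t(a)\le1$ for each $t$. We compete with the best allocation in hindsight:
$$\mathrm{OPT}=\max_p\sum_{t,a}p_t(a)\,\mu\cdot x_t(a)\quad\text{s.t.}\quad\sum_{t,a}p_t(a)\,(w_j\cdot x_t(a))_+\le B\ \text{ for all }j.$$
On $\mathcal A$, this is the benchmark in (1).

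**Estimation.** Our algorithms begin with a warm start, in which they pull arm 1 for $N_0\le T$ rounds. Let $A_t=I+\sum_{s<t}x_s(a_s)x_s(a_s)^\top$, and let $\hat\mu_t,\hat w_{t,j}$ be the corresponding ridge estimates. Let $\hat\mu,\hat w_j$ be the estimates at the end of the warm start, projected onto the unit ball.

**Lemma 1** *There is an event $\mathcal E$ of probability at least $1-4\delta$ on which:*

1. *All contexts have norm at most $\beta$.*
2. *For all $n$ and $j$, the charges to resource $j$ in the first $n$ pulls exceed the sum of their means by at most $\sqrt{2n\ell}$.*
3. *For all $t$ and $j$, $\|\hat\mu_t-\mu\|_{A_t}$ and $\|\hat w_{t,j}-w_j\|_{A_t}$ are at most $\Gamma:=C\sqrt{m\ell}$.*
4. *For all $j$, $\|\hat\mu-\mu\|$ and $\|\hat w_j-w_j\|$ are at most $\varepsilon:=C\sigma^{-1}\sqrt{m\ell/N_0}$.*

## 3. Greedy Algorithm

Both upper bounds use the following subroutine after the warm start.

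### 3.1. The `PricedGreedy` Algorithm

In each round the subroutine is offered some arms. Each has a proxy reward $\hat r_t(a)\in\mathbb R$ and a proxy consumption $\hat v_t(a)\in\mathbb R_+^d$. The no-op is always offered, with zero proxies.

A *pricing rule* consists of a nondecreasing potential $\Phi(L)\ge\max_jL_j$ and a probability vector $\theta(L)$ on the resources, both defined for loads $L\in\mathbb R^d_+$.

> **Algorithm 1** `PricedGreedy`
>
> **Input:** a pricing rule, prices $Z_{\max}>2Z_{\min}>0$, and $\kappa>0$.
>
> Set $\tau=B/\kappa$ and $L_{N_0+1}=0$. For $t=N_0+1,\dots,T$:
>
> 1. Set $Z_t=Z_{\min}\exp\big((\Phi(L_t)-\Phi(0))/\tau\big)$ and $\theta_t=\theta(L_t)$.
> 2. If $Z_t\ge Z_{\max}$, discard all arms with $\hat v_t(a)\neq0$.
> 3. Choose a remaining option $a_t$ maximizing the score $\hat r_t(a)-Z_t\,\theta_t\cdot\hat v_t(a)$.
> 4. Set $L_{t+1}=L_t+\hat v_t(a_t)$.

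Write $L_{\rm end}=L_{T+1}$, let $Z_{\rm end}$ be the corresponding price, and put $G=\sum_{t>N_0}\hat r_t(a_t)$.

### 3.2. Primal-Dual Perspective

The vector $Z_t\theta_t$ acts as a Lagrange multiplier. The main quantity to control is what an allocation $p$ would pay at these prices:
$$\mathrm{bill}(p)=\sum_{t>N_0}\sum_ap_t(a)\,Z_t\,\theta_t\cdot\hat v_t(a).$$

**Softmax rule.** Take
$$\kappa=4\big(1+\log(dZ_{\max}/Z_{\min})\big),\qquad\Phi(L)=\tau\log\sum_je^{L_j/\tau},\qquad\theta=\nabla\Phi.$$
Each price $Z_t\theta_{t,j}=Z_{\min}e^{L_{t,j}/\tau}/d$ is nondecreasing in $t$. Therefore
$$\mathrm{bill}(p)\le Z_{\rm end}\Big\|\sum_{t,a}p_t(a)\hat v_t(a)\Big\|_\infty.\tag{2}$$

**Steiner rule.** Take $\kappa=4(1+\log(Z_{\max}/Z_{\min}))$, which does not involve $d$. Define
$$\hat\omega=\sigma+\mathbb E\max_j\hat w_j\cdot z,\qquad\eta=\frac B{8\hat\omega},\qquad\Phi(L)=\mathbb E\max_j\,(L_j+\eta\,\hat w_j\cdot z).$$
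Let $\theta_j(L)$ be the probability that $j$ is the smallest maximizing index. The point $s(L)=\sum_j\theta_j(L)\hat w_j$ is a Gaussian version of the functional Steiner point. Individual prices can now decrease, so (2) need not hold. We use the following stability bound instead.

**Lemma 2** *Under the Steiner rule, for all $L\le L'$ (coordinatewise) and $q\ge0$,*
$$\eta\,\|s(L')-s(L)\|\le q\big(\Phi(L')-\Phi(L)\big)+e^{-q^2/2}\|L'-L\|_\infty.$$

We treat Gaussian expectations of known functions as exactly computable and make no claim about running time.

### 3.3. Main Result: Reward from `PricedGreedy`

**Lemma 3** *Suppose that every offered proxy $\hat v$ satisfies*
$$\Phi(L+\hat v)-\Phi(L)\le2\,\theta(L)\cdot\hat v\le\tau\quad\text{for all }L.\tag{3}$$
*Then, under either rule:*

(a) *$\|L_{\rm end}\|_\infty\le3B/8$.*

(b) *$B(Z_{\rm end}-Z_{\min})\le4\kappa G$.*

(c) *If $Z_{\rm end}<Z_{\max}$, then $\sum_{t,a}p_t(a)\hat r_t(a)\le G+\mathrm{bill}(p)$ for every allocation $p$ on the offered arms.*

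*Under the softmax rule, (3) holds whenever $\|\hat v\|_\infty\le\tau/2$.*

## 4. Smoothed Adversarial LinCBwK: Admissible Runs

The algorithm of this section does not explore after its warm start.

> **Algorithm 2**
>
> 1. Run the warm start with $N_0=\lceil Cm\ell\sigma^{-6}\rceil$, so that $\varepsilon\le\sigma^2/16$.
> 2. In later rounds, offer the arms with $\|x\|\le4$. Use the proxies $\hat r=\hat\mu\cdot x-\sigma^2/4$ and $\hat v_j=(\hat w_j\cdot x+\sigma^2/2)_+$.
> 3. Run `PricedGreedy` with $Z_{\min}=10^{-5}\sigma^3$ and $Z_{\max}=\sigma^{-2}$. Use the softmax rule if $\log(d/\sigma)\le\sigma^{-1/2}\log^{3/4}(1/\sigma)$, and the Steiner rule otherwise.

### 4.1. The Range of $Z$

A fixed price range suffices because the adversary cannot produce many nearly inadmissible contexts without producing an inadmissible one. Let $\omega=\mathbb E\max_jw_j\cdot z$ be the Gaussian width of the consumption parameters.

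**Lemma 4** *There is a point $\bar w\in\mathrm{conv}\{w_1,\dots,w_d\}$, depending only on $W$, with the following property. Call $x$ regular if*
$$\|x\|\le4,\qquad\mu\cdot x\ge\sigma^2,\qquad w_1\cdot x\ge\sigma^2,\qquad\bar w\cdot x\ge\sigma\omega/20.$$
*Against any adaptive adversary, the probability that $\mathcal A$ holds and more than $14\ell$ contexts are irregular is at most $\delta$.*

The first three conditions place $\mathrm{OPT}/B$ between $\Omega(\sigma^2)$ and $O(\sigma^{-2})$. The last limits the benchmark to $O(B/(\sigma\omega))$ regular pulls. This offsets the factor $1/\eta$, of order $\hat\omega/B$, in Lemma 2.

### 4.2. Regret Analysis

**Theorem 1** *Assume $C\beta m\ell\sigma^{-8}\le B\le T$. Against any adaptive adversary, the following holds with probability at least $1-5\delta$. If the run is admissible, then Algorithm 2 respects all budgets and*
$$\mathrm{REW}\ \ge\ \frac{\mathrm{OPT}}{C\min\{\log(d/\sigma),\ \sigma^{-1/2}\log^{3/4}(1/\sigma)\}}.$$

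The next result shows that the logarithmic term and the polynomial exponent are both necessary.

**Theorem 2** *Let $m$ be sufficiently large, $\sigma^2=1/m$, $K=2$, $d\ge1$, $B\ge1$ and $\sqrt m\,B\le T\le\exp(m^{1/4})$. There are parameters $\mu,W$ such that the following holds for every algorithm, even one that knows them and receives noiseless outcomes. For some fixed sequence of base contexts, with probability at least $1/2$, the run is admissible, $\mathrm{OPT}\ge m^{-1/8}B$, and*
$$\mathrm{REW}\ \le\ \frac{C\cdot\mathrm{OPT}}{\min\{\log(md),\ m^{1/4}\log^{1/2}m\}}.$$

**Corollary 1** *Under the hypotheses of both theorems, with $\delta<1/10$, the optimal competitive ratio on admissible runs is:*

- *$\Theta(\log(md))$ if $\log d\le m^{1/4}\log^{1/2}m$;*
- *between $\Omega(m^{1/4}\log^{1/2}m)$ and $O(m^{1/4}\log^{3/4}m)$ otherwise.*

## 5. Smoothed Adversarial LinCBwK: Arbitrary Contexts

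We now drop admissibility. Consumptions can be arbitrarily small or zero, so $\mathrm{OPT}/B$ can grow with $T$. Define
$$\gamma=\mathrm{dist}\big(0,\mathrm{conv}\{w_1,\dots,w_d\}\big)\in[0,1].$$
The learner does not know $\gamma$.

### 5.1. Estimation of the Range of $Z$

Let $\psi(x)=\max_j(w_j\cdot x)_+$. The surplus of a context at price $\lambda$ is
$$f_\lambda(x)=\big(\mu\cdot x-\lambda\psi(x)\big)_+,\qquad f_\infty(x)=(\mu\cdot x)_+\mathbf 1\{\psi(x)=0\}.$$
For a tuple $\nu$ of base contexts, put $F_\nu(\lambda)=\mathbb E\max_af_\lambda(\nu(a)+g(a))$. Write $F_0$ for the case in which all base contexts are zero, and set $D=e^{3/\sigma^2}$.

**Lemma 5** *For all tuples $\nu,\nu'$ of base contexts:*

(a) *$F_\nu(0)\le4F_\nu(\sigma^2/40)$.*

(b) *If $\gamma>0$ and $\Lambda=10/(\sigma^2\gamma)$, then $F_\nu(\Lambda)\le6F_\nu(\infty)$.*

(c) *$F_\nu(\lambda)\le DF_{\nu'}(\lambda)$ for all $\lambda\ge0$.*

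By (a), very low prices are unnecessary. By (b), very high prices are unnecessary too, since the surplus they protect is matched by free arms. By (c), the adversary can change the expected surplus only by a factor independent of $T$.

We form up to three candidate ranges $[Z_{\min},Z_{\max}]$. Let $\hat\gamma$ and $\hat F_0$ be defined like $\gamma$ and $F_0$, using the warm start estimates.

**Range I.** If $\hat\gamma\ge2\varepsilon$, take $\big[\sigma^2/80,\ 10d/(\sigma^2(\hat\gamma-\varepsilon))\big]$.

**Range II.** Put $H=2\varepsilon\sqrt\ell\,T/B$ and
$$\hat\lambda=\inf_{\lambda\ge0}\Big\{\frac TB\hat F_0(\lambda)+(H+1)(1+\lambda)\Big\}.$$
Take $\big[\sigma^2\hat\lambda/(2C_0D),\ (d+2D)\hat\lambda\big]$, where $C_0$ is the absolute constant in (11).

**Range III.** Take $[1/T,\ T]$.

> **Algorithm 3**
>
> 1. Run the warm start with $N_0=\lceil m\ell^2\sqrt T\rceil$.
> 2. Select the available range with the smallest ratio $Z_{\max}/Z_{\min}$.
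> 3. Run `PricedGreedy` on all arms with the softmax rule. With $\zeta_t(x)=\Gamma\|x\|_{A_t^{-1}}$, use the proxies $\hat r=\hat\mu_t\cdot x+\zeta_t(x)$ and $\hat v_j=(\hat w_{t,j}\cdot x-\zeta_t(x))_+$.

Unlike Algorithm 2, this algorithm uses optimistic estimates.

### 5.2. Regret Analysis

**Theorem 3** *Let $R=m\ell^3\sqrt T$ and assume $\max\{T^{3/4},CR\}\le B\le T$. Against any adaptive adversary, with probability at least $1-6\delta$, Algorithm 3 respects all budgets and*
$$\mathrm{REW}\ \ge\ \frac{\mathrm{OPT}}{C\big(\log d+\min\{\log\frac1{\sigma\gamma},\ \sigma^{-2},\ \log T\}\big)}-CR.$$

Up to logarithmic factors, the condition $B\ge CR$ only excludes budgets for which (1) is vacuous.

**Corollary 2** *For $\sigma^2=1/m$, the ratio in Theorem 3 is:*

- *$O(\log d+\min\{m,\log T\})$ for every $W$;*
- *$O(\log(md))$ if $d=1$ or if $W$ has nonnegative entries.*

Indeed, $\gamma=1$ when $d=1$. For nonnegative $W$, each column has inner product at least $1/\sqrt m$ with the unit vector $\mathbf 1/\sqrt m$, so $\gamma\ge1/\sqrt m$.

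## 6. Conclusion

Gaussian smoothing makes the competitive ratio of adversarial LinCBwK independent of the horizon. On admissible runs with $\sigma^2=1/m$, the optimal ratio grows like $\log(md)$ and then saturates at $\tilde\Theta(m^{1/4})$.

A factor $\log^{1/4}m$ remains between our bounds in the saturated regime. We have not shown that the terms $\log(1/\gamma)$ and $\sigma^{-2}$ in Theorem 3 are necessary. We have also not optimized the power of $\sigma$ in the budget of Theorem 1, or exploited sparsity as SZB do.

## A. Concentration Inequalities and Parameter Estimation

We use the following standard facts (Boucheron et al., 2013). If $h$ is 1-Lipschitz, then $\mathrm{Var}\,h(z)\le1$, and $h(z)-\mathbb Eh(z)$ is 1-sub-Gaussian. Since $\sigma\sqrt m\le1$, a perturbation $g$ satisfies
$$\mathbb E\|g\|^2\le1,\qquad\Pr(\|g\|>1+\sigma y)\le e^{-y^2/2}\quad(y\ge0).\tag{4}$$

Let $\varphi$ and $Q$ be the standard normal density and upper tail. The Mills ratio bound $\varphi(y)/Q(y)\le1+y_+$ gives
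$$Q(y-h)\le e^{h(1+u)}Q(y)\qquad\text{for }h,u\ge0\text{ and }y\le u.\tag{5}$$

**Proof of Lemma 1.** Part 1 follows from (4) and a union bound. Part 2 follows from Azuma's inequality for sub-Gaussian martingales, indexed by pulls, and a union bound over $n$ and $j$. Each fails with probability at most $\delta$.

For part 3, we use Theorem 2 of Abbasi-Yadkori et al. (2011). For a parameter of norm at most one and 1-sub-Gaussian noise, it bounds the $A_t$-norm of the ridge error by
$$1+\sqrt{\log\det A_t+2\log(1/\delta')}$$
for all $t$, with probability at least $1-\delta'$. Take $\delta'=\delta/(d+1)$. By part 1, $\log\det A_t\le m\log(1+T\beta^2)\le Cm\ell$.

For part 4, we may assume $N_0\ge Cm\ell/\sigma^2$. Otherwise the constant in $\varepsilon$ can be chosen so that $\varepsilon\ge2$, and the claim is trivial.

Fix a unit vector $u$. Given the past, a warm start context has $|u\cdot x|<\sigma/2$ with probability at most $1/\sqrt{2\pi}$. It has $\|x\|>4$ with probability at most $1/9$. So with probability at least $0.48$ neither occurs. By Azuma's inequality, at least $N_0/4$ rounds have $|u\cdot x|\ge\sigma/2$ and $\|x\|\le4$, except with probability $e^{-N_0/10}$.

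Take a union bound over a $(\sigma/16)$-net of the sphere of size at most $(48/\sigma)^m$. With probability at least $1-\delta$, every unit vector $u$ then has $|u\cdot x|\ge\sigma/4$ in at least $N_0/4$ rounds. Hence $\lambda_{\min}(A_{N_0+1})\ge N_0\sigma^2/64$. Now apply part 3, and note that projection onto the unit ball does not increase the error. ∎

## B. Greedy Algorithm Subroutine Analysis

**Proof of Lemma 2.** Let $h_L(z)=\max_j(L_j+\eta\hat w_j\cdot z)$. Almost everywhere, its gradient is $\eta\hat w_j$ for a maximizing index $j$. Gaussian integration by parts gives $\eta s(L)=\mathbb E[z\,h_L(z)]$.

The difference $h=h_{L'}-h_L$ satisfies $0\le h\le\|L'-L\|_\infty$ and $\mathbb Eh=\Phi(L')-\Phi(L)$. For a unit vector $u$,
$$\eta\,u\cdot(s(L')-s(L))=\mathbb E[(u\cdot z)h(z)]\le q\,\mathbb Eh+\|L'-L\|_\infty\,\mathbb E(u\cdot z-q)_+.$$
Finally, $\mathbb E(u\cdot z-q)_+\le\varphi(q)\le e^{-q^2/2}$. ∎

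**Proof of Lemma 3.** (a) The load changes only while $Z_t<Z_{\max}$, and one step raises $\Phi$ by at most $\tau$. Thus
$$\|L_{\rm end}\|_\infty\le\Phi(0)+\tau\big(1+\log(Z_{\max}/Z_{\min})\big).$$
For the softmax rule, $\Phi(0)=\tau\log d$ and the right side equals $B/4$. For the Steiner rule it is at most $B/8+B/4$.

(b) The chosen score is nonnegative because the no-op is available. Using (3) and $e^y-1\le2y$ on $[0,1]$,
$$Z_{t+1}-Z_t\le4Z_t\,\theta_t\cdot\hat v_t(a_t)/\tau\le4\hat r_t(a_t)/\tau.$$
Sum over $t$.

(c) No arm is ever discarded. So $\hat r_t(a_t)$ is nonnegative and at least the score of every offered arm. Average with weights $p_t(a)$ and sum over $t$.

For the last claim, the softmax increment is
$$\tau\log\sum_j\theta_je^{\hat v_j/\tau}\le\tau\sum_j\theta_j(e^{\hat v_j/\tau}-1)\le2\,\theta\cdot\hat v\le\tau.\qquad∎$$

## C. Regret on Admissible Runs

### C.1. Proof of Lemma 4

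Let $x=\nu+\sigma z$ with $\|\nu\|\le1$, and let $\pi$ be the probability that $x$ is inadmissible. We first show that $x$ is irregular with probability at most $13\pi$.

**The first three conditions.** We have $\pi\ge\Pr(w_1\cdot x<0)\ge Q(1/\sigma)$. By the Mills ratio bound and $1/\sigma\ge2$, this is at least $e^{-2/\sigma^2}$. So (4) gives $\Pr(\|x\|>4)\le\pi$.

For $u\in\{\mu,w_1\}$, (5) gives
$$\Pr(u\cdot x<\sigma^2)=Q(u\cdot\nu/\sigma-\sigma)\le e^{\sigma+1}Q(u\cdot\nu/\sigma)\le5\pi.$$

**The width condition.** We construct $\bar w$, independent of $\nu$, such that
$$\Pr\big(\min_jw_j\cdot x<0\ \big|\ \bar w\cdot x\big)\ge\tfrac12\quad\text{whenever }\bar w\cdot x<\sigma\omega/20.\tag{6}$$
This implies $\Pr(\bar w\cdot x<\sigma\omega/20)\le2\pi$. Let $\Delta=\max_{i,j}\|w_i-w_j\|$. If $\Delta=0$, then $\omega=0$ and $\bar w=w_1$ works. Assume $\Delta>0$.

*Case 1: $\omega\le6\Delta$.* Choose $w_i,w_j$ at distance $\Delta$. Put $\bar w=(w_i+w_j)/2$ and $u=(w_i-w_j)/2$. These vectors are orthogonal because $\|w_i\|=\|w_j\|$. Hence $u\cdot x$ is independent of $\bar w\cdot x$, and it is Gaussian with standard deviation $\sigma\Delta/2$. Moreover,
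$$\min\{w_i\cdot x,\ w_j\cdot x\}=\bar w\cdot x-|u\cdot x|.$$
We have $\sigma\omega/20\le0.3\sigma\Delta$ and $\Pr(|u\cdot x|\le0.3\sigma\Delta)\le1.2/\sqrt{2\pi}<1/2$. This proves (6).

*Case 2: $\omega>6\Delta$.* Let $j(z)$ minimize $w_j\cdot z$, and take the Steiner point $\bar w=\mathbb Ew_{j(z)}$. The function $Y(y)=\max_j(\bar w-w_j)\cdot y$ is $\Delta$-Lipschitz. For every fixed $y$,
$$\mathbb EY(y+\sigma z)\ge\mathbb E\big[(\bar w-w_{j(z)})\cdot(y+\sigma z)\big]=\sigma\omega.$$

Write $z=z_\parallel+z_\perp$, where $z_\parallel$ is the projection onto a one-dimensional subspace containing $\bar w$. Since $\mathbb E\|z_\parallel\|\le1$, the variable $Y(y+\sigma z_\perp)$ has mean at least $\sigma(\omega-\Delta)$. Its variance is at most $\sigma^2\Delta^2$. By Chebyshev's inequality, with probability at least $3/4$ it is at least $\sigma(\omega-3\Delta)\ge\sigma\omega/2$.

Apply this conditionally on $y=\nu+\sigma z_\parallel$, which determines $\bar w\cdot x$. Since $\min_jw_j\cdot x=\bar w\cdot x-Y(x)$, we obtain (6).

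**Counting.** The four failure probabilities sum to at most $13\pi$. Reveal the contexts one at a time, and let $I_n$ count the irregular ones among the first $n$. Define
$$M_n=(14/13)^{I_n}\,\mathbf 1\{\text{the first }n\text{ contexts are admissible}\}.$$
Given the past, each step multiplies $M_n$ by a factor of mean at most $(1-\pi)+13\pi/13=1$. So $\mathbb EM_{KT}\le1$. Markov's inequality and $\log(14/13)\ge1/14$ finish the proof. ∎

### C.2. Proof of Theorem 1

Suppose that $\mathcal E$ and $\mathcal A$ hold and that at most $14\ell$ contexts are irregular. By Lemmas 1 and 4, this excludes a part of $\mathcal A$ of probability at most $5\delta$.

For an offered context $x$, each estimated mean is within $\sigma^2/4$ of the true one. So the positive part in $\hat v_j$ is inactive, and
$$\mu\cdot x-\sigma^2/2\le\hat r\le\mu\cdot x,\qquad w_j\cdot x+\sigma^2/4\le\hat v_j\le w_j\cdot x+\sigma^2.\tag{7}$$
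In particular, $\sigma^2/4\le\hat v_j\le5$ for offered arms, and $\mathrm{REW}\ge G$.

**Step 1: condition (3).** The budget assumption gives $\tau\ge10$. This settles the softmax rule, and the second inequality in (3) for the Steiner rule.

For the Steiner rule, $\theta(L)$ is a subgradient of the convex function $\Phi$, and $\theta(L)\cdot\hat v=s(L)\cdot x+\sigma^2/2$. Lemma 2 with $q=0$ gives
$$\Phi(L+\hat v)-\Phi(L)\le\theta(L+\hat v)\cdot\hat v\le\theta(L)\cdot\hat v+20/\eta.$$
Since $\hat\omega\le\sigma+\sqrt m\le2/\sigma$, we have $\eta\ge\sigma B/16$. Hence $20/\eta\le\sigma^2/4\le\theta(L)\cdot\hat v$, as required.

**Step 2: feasibility.** By Lemma 3(a) and (7), there are at most $2B/\sigma^2$ pulls after the warm start. Their mean charges total at most $3B/8$ for each resource. So each total charge is at most
$$\beta N_0+3B/8+\sqrt{2\ell(N_0+2B/\sigma^2)}\le B.$$

**Step 3: the benchmark.** Put mass $B/(4T)$ on arm 1 in every round in which its context is regular. This allocation is feasible, and there are at least $T/2$ such rounds. Thus $\mathrm{OPT}\ge\sigma^2B/8$.

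Obtain $p$ from an optimal allocation by deleting the warm start rounds and the irregular contexts. The lost reward is at most $\beta(N_0+14\ell)\le\sigma^2B/16\le\mathrm{OPT}/2$.

Let $|p|=\sum_{t,a}p_t(a)$. The budget constraint for $w_1$ gives $|p|\le B/\sigma^2$. The convex combination of constraints corresponding to $\bar w$ gives $|p|\,\omega\le20B/\sigma$. Together with (7), we get
$$\mathrm{OPT}\le\frac{8B}{\sigma^2},\qquad\sum_{t,a}p_t(a)\hat r_t(a)\ge\frac{\mathrm{OPT}}4,\qquad\Big\|\sum_{t,a}p_t(a)\hat v_t(a)\Big\|_\infty\le2B.\tag{8}$$
Also $\hat\omega\le\sigma+\omega+\varepsilon\sqrt m\le\omega+2\sigma$. Therefore
$$|p|/\eta=8|p|\hat\omega/B\le176/\sigma.\tag{9}$$

**Step 4: the bill.** Put $k=1$ for the softmax rule and $k=\lceil\sigma^{-1/2}\kappa^{-1/4}\rceil$ for the Steiner rule. In both cases $k\le1/\sigma$, since $\kappa\ge4$ and $\sigma\le1/2$. We claim that
$$\mathrm{bill}(p)\le1500\,kBZ_{\rm end}.\tag{10}$$
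For the softmax rule this follows from (2) and (8).

For the Steiner rule, put round $t$ in group
$$i=\big\lfloor k\big(\Phi(L_{\rm end})-\Phi(L_t)\big)/\tau\big\rfloor.$$
Within group $i$, we have $Z_t\le Z_{\rm end}e^{-i/k}$, and $\Phi$ varies by less than $\tau/k$. Let $t_i$ be the first round of a nonempty group $i$.

Take $q=\sqrt{2\log(\kappa k)}$, so that $Be^{-q^2/2}=\tau/k$. Both $2\log\kappa$ and $2\log k$ are at most $\kappa$, so $q+1\le2\sqrt\kappa$. All loads are at most $B$. Lemma 2 therefore gives, for $t$ in group $i$,
$$\theta_t\cdot\hat v_t(a)\le\theta_{t_i}\cdot\hat v_t(a)+4\|s(L_t)-s(L_{t_i})\|\le\theta_{t_i}\cdot\hat v_t(a)+\frac{8B}{\sqrt\kappa\,k\eta}.$$
By (8), the $p$-weighted sum of $\theta_{t_i}\cdot\hat v_t(a)$ over any one group is at most $2B$. Using (9),
$$\frac{\mathrm{bill}(p)}{Z_{\rm end}}\le2B\sum_{i\ge0}e^{-i/k}+\frac{8B|p|}{\sqrt\kappa\,k\eta}\le4kB+\frac{1408B}{\sqrt\kappa\,k\sigma}.$$
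Since $k^2\ge1/(\sigma\sqrt\kappa)$, this proves (10).

**Step 5: the ratio.** If $Z_{\rm end}\ge Z_{\max}$, Lemma 3(b) and (8) give
$$G\ge\frac B{8\kappa\sigma^2}\ge\frac{\mathrm{OPT}}{64\kappa}.$$
Otherwise, Lemma 3(b,c), (8) and (10) give
$$\mathrm{OPT}/4\le G+1500k\,(BZ_{\min}+4\kappa G).$$
Here $1500kBZ_{\min}\le0.015\,\sigma^2B\le\mathrm{OPT}/8$. In both cases, $\mathrm{OPT}\le Ck\kappa\,\mathrm{REW}$.

For the softmax rule, $k\kappa=O(\log(d/\sigma))$. For the Steiner rule, $\kappa=O(\log(1/\sigma))$, so
$$k\kappa\le\kappa+\sigma^{-1/2}\kappa^{3/4}=O\big(\sigma^{-1/2}\log^{3/4}(1/\sigma)\big).\qquad∎$$

## D. Lower Bound

**Proof of Theorem 2.** Let $J=\lfloor\frac18\log_2m\rfloor$ and $n_*=c\,m^{1/4}\log^{1/2}m$. Set
$$k=\max\Big\{1,\Big\lfloor\frac{\min\{\log_2d,\,n_*\}}J\Big\rfloor\Big\},\qquad n=kJ,\qquad\xi=\frac1{4\sqrt n},\qquad\rho=C_1\sqrt{\frac{n+\log T}m}.$$
We choose the absolute constant $C_1$ large, then $c\le1$ small, and then $m$ large. We then have $n\le n_*$ and
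$$n=\Omega\big(\min\{\log(md),\ m^{1/4}\log^{1/2}m\}\big).$$
Moreover $n+\log T\le2m^{1/4}\log^{1/2}m$. Hence $\rho=\tilde O(m^{-3/8})$, and
$$(4k\rho/\xi)^2=\frac{256\,C_1^2\,n^3(n+\log T)}{J^2m}\le512\,C_1^2c^3\Big(\frac{\log m}J\Big)^2\le1.$$
That is, $4k\rho\le\xi$.

**Embedding a tree.** Consider the complete binary tree of depth $n$. Write $u\preceq s$ if the nonroot node $u$ lies on the path from the root to the leaf $s$. Let $\mu=e_1$.

Suppose first that $\log_2d\ge J$, so that $2^n\le d$. Assign orthonormal vectors to the nonroot nodes. To each leaf also assign $n^{-1/2}$ times the sum of the vectors on its path.

By the Johnson–Lindenstrauss (1984) lemma, $N$ unit vectors can be mapped into $\mathbb R^{m'}$, for $m'\ge C\log N$, so that all inner products and squared norms change by at most $C\sqrt{(\log N)/m'}$. We apply this with $N\le2^{n+2}$ and $m'=m-3$. It gives vectors $b_u$ for nodes and $b'_s$ for leaves, orthogonal to $e_1,e_2,e_3$, with squared norms at most 2 and
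$$\big|b'_s\cdot b_u-n^{-1/2}\mathbf 1\{u\preceq s\}\big|\le\rho.$$
Define
$$w_s=\tfrac12e_2+\tfrac12b'_s+c_se_3,\qquad y_u=\tfrac12b_u+4\rho e_2,$$
where $c_s$ makes $w_s$ a unit vector. The $w_s$, repeated if necessary, are the $d$ consumption parameters. They satisfy
$$w_s\cdot y_u-\xi\mathbf 1\{u\preceq s\}\in[\rho,3\rho].$$

If $\log_2d<J$, then $k=1$. In this case let every resource have parameter $e_2$, write $w_s=e_2$ for all $s$, and set $y_u=(\xi+2\rho)e_2$ for all $u$.

**The instances.** Draw a uniformly random root-to-leaf path $u_0,\dots,u_n$. Form $n$ consecutive blocks of $\lceil B/\xi\rceil$ rounds. They fit in the horizon because $n\lceil B/\xi\rceil\le5n^{3/2}B\le\sqrt mB$. Divide the blocks into $J$ consecutive levels of $k$ blocks each.

Level $j$ has reward scale $r_j=2^{j-J-1}\in[m^{-1/8},1/2]$. If block $i$ lies in level $j$, its two base contexts are $r_je_1+y_u$ for the left and right children $u$ of $u_{i-1}$. Their squared norms are at most $\frac14+\frac12+16\rho^2\le1$.

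Instance $j$ consists of levels $1,\dots,j$, followed by filler rounds. In a filler round, both base contexts are $\rho e_1+\frac12e_2$.

Let $\mathcal S$ be the event that every perturbation has inner product at most $\rho$ in absolute value with $\mu$ and with every $w_s$. Then
$$\Pr(\mathcal S^c)\le4T(2^n+1)e^{-m\rho^2/2}\le T^{-2}.$$
On $\mathcal S$, the run is admissible and the rewards in level $j$ lie in $[r_j/2,2r_j]$. A filler pull earns at most $2\rho$ and consumes at least $1/8$ of every resource.

**The benchmark.** In instance $j$, consider each block $i$ of level $j$, and place total mass $B/(2\xi)$ on the arm of the sibling of $u_i$. Each leaf lies below at most one of these siblings. On $\mathcal S$, each resource therefore has consumption at most
$$\frac B{2\xi}(\xi+4k\rho)\le B.$$
This bound also holds when $\log_2d<J$, since then $k=1$. Hence, on $\mathcal S$,
$$\mathrm{OPT}\ge V_j:=\frac{kr_jB}{4\xi}\ge m^{-1/8}B.$$

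**The learner.** Let $P_j$ be the expected number of pulls in level $j$ of instance $J$. The choice of $u_i$ between the two children of $u_{i-1}$ is independent of everything seen through block $i$. So in expectation, half of the pulls in block $i$ use the arm of $u_i$.

On $\mathcal S$, each such pull charges resource $w_{u_n}$ at least $\xi$. There are thus at most $B/\xi+1$ of them over all blocks, and
$$\sum_jP_j\le2\big(B/\xi+1+1/T\big)\le3B/\xi.$$
Since $\sum_jr_j^{-1}\sum_{i\le j}r_iP_i\le2\sum_iP_i$, some $j$ satisfies $\sum_{i\le j}r_iP_i\le6r_jB/(\xi J)$.

Instances $j$ and $J$ agree through level $j$. On instance $j$, for large $m$,
$$\mathbb E[\mathrm{REW}\cdot\mathbf 1_{\mathcal S}]\le\frac{12r_jB}{\xi J}+2\rho(8B+1)\le\frac{13r_jB}{\xi J}=\frac{52V_j}n.$$
By Markov's inequality, with probability at least $3/4-T^{-2}\ge1/2$, the event $\mathcal S$ holds and $\mathrm{REW}\le208V_j/n$. By averaging, the same is true for some fixed path. ∎

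## E. Regret for Arbitrary Contexts

### E.1. Proof of Lemma 5

We first reduce to one arm. Let $(X_a)$ and $(Y_a)$ each be a family of independent nonnegative variables. Suppose that, for some $A\ge1$,
$$\Pr(X_a>y)\le A\Pr(Y_a>y/2)\quad\text{for all }a\text{ and all }y\ge0.$$
For $p_a\in[0,1]$, the function $t\mapsto1-\prod_a(1-tp_a)$ is concave on $[0,1]$ and vanishes at 0. Taking $p_a=\Pr(X_a>y)$ and $t=1/A$ gives
$$\Pr(\max_aX_a>y)\le A\Pr(\max_aY_a>y/2).$$
Integrating, $\mathbb E\max_aX_a\le2A\,\mathbb E\max_aY_a$. So it suffices to compare tails for a single context $x\sim\mathcal N(\nu,\sigma^2I)$. Put $b=\sigma^2/10$.

**(a)** Let $r=\mu\cdot x$, $\lambda=b/4$, and $y'=(1-b)y+b$. If $y\ge1$, then $y'\le y$. If $0\le y<1$, then $y'\le\min\{y+b,1\}$, and (5) applies with $u=2/\sigma$ and $h=b/\sigma$. In both cases,
$$\Pr(r>y)\le e^{1/4}\Pr(r>y').$$

The vector $x-r\mu$ is independent of $r$. By Markov's inequality, it has norm at most 3 with probability at least $3/4$. If this occurs and $r>y'$, then $\psi(x)\le r+3$, and so
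$$f_\lambda(x)>(1-\lambda)y'-3\lambda\ge y/2.$$
Since $\frac43e^{1/4}<2$, we may take $A=2$.

**(b)** Let $u$ be the point of $\mathrm{conv}\{w_j\}$ nearest the origin, scaled to unit length. Then $w_j\cdot u\ge\gamma$ for all $j$. Consider the linear map
$$M=(1-2b)(I-b\,u\mu^\top).$$
If $f_\Lambda(x)>0$, then $\mu\cdot x>0$ and $w_j\cdot x<b\gamma\,\mu\cdot x$ for all $j$. Hence $\psi(Mx)=0$ and $\mu\cdot Mx\ge\mu\cdot x/2$. Thus $f_\infty(Mx)\ge f_\Lambda(x)/2$ for every $x$.

In operator norm, $\|M\|\le1-b$ and $\|M-I\|\le3b$. Therefore
$$\|Mx-\nu\|^2-\|x-\nu\|^2\le-b\|x\|^2+6b\|x\|\le9b.$$
Also $\det M\ge(1-2b)^m(1-b)\ge1-(2m+1)b\ge0.7$. So the density of $Mx$ is everywhere at most $e^{0.45}/0.7<3$ times the density of $x$. We may take $A=3$.

**(c)** We have $f_\lambda(x/2)=f_\lambda(x)/2$, and
$$\|x/2-\nu'\|^2-\|x-\nu\|^2\le-\tfrac34\|x\|^2+3\|x\|+1\le4.$$
So the density of $x/2$ is at most $A=2^me^{2/\sigma^2}$ times that of $\mathcal N(\nu',\sigma^2I)$. Finally, $2A\le D$ because $4\le m\le\sigma^{-2}$. ∎

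### E.2. Proof of Theorem 3

We work on $\mathcal E$. The assumptions give $N_0\le T/2$, $\beta\le3\sqrt\ell$, and $\varepsilon\le C/(\sigma\sqrt\ell\,T^{1/4})$. Since $B\ge T^{3/4}$, we also have $H\le C/\sigma$.

**Step 1: the lengths of the ranges.** We have $|\hat\gamma-\gamma|\le\varepsilon$. If Range I is available, then $\hat\gamma-\varepsilon\in[\gamma/3,\gamma]$. If it is not, then $\gamma<3\varepsilon$, so $\log T\le C\log\frac1{\sigma\gamma}$, and Range III is short enough to replace it.

For Range II, note that $F_0$ is continuous and nonincreasing, with $F_0(0)>0$. Let $\lambda_*>0$ solve $TF_0(\lambda_*)=B\lambda_*$. Using a single arm,
$$\lambda_*\ge F_0(\lambda_*)\ge\sigma/\sqrt{2\pi}-\lambda_*,$$
so $\lambda_*\ge\sigma/6$.

Next, $\mathbb E\max_a\|g(a)\|\le1+\sigma\sqrt{2\log K}\le2\sqrt\ell$. Hence
$$\frac TB\,\big|\hat F_0(\lambda)-F_0(\lambda)\big|\le H(1+\lambda).$$
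The expression defining $\hat\lambda$ is therefore at least $\frac TBF_0(\lambda)+\lambda$, which is at least $\lambda_*$ for every $\lambda$. At $\lambda=\lambda_*$, the expression is at most $\lambda_*+(2H+1)(1+\lambda_*)$. So, for an absolute constant $C_0\ge1$,
$$\lambda_*\le\hat\lambda\le C_0\sigma^{-2}\lambda_*.\tag{11}$$
Thus Range II satisfies
$$Z_{\min}\le\frac{\lambda_*}{2D},\qquad Z_{\max}\ge(d+2D)\lambda_*,\qquad\log\frac{Z_{\max}}{Z_{\min}}=O(\log d+\sigma^{-2}).$$

Since the algorithm selects the shortest available range,
$$\kappa\le C\Big(\log d+\min\Big\{\log\frac1{\sigma\gamma},\ \sigma^{-2},\ \log T\Big\}\Big).\tag{12}$$

**Step 2: feasibility and estimation loss.** By Lemma 1, the proxies of a context $x$ satisfy
$$0\le\hat r-\mu\cdot x\le2\zeta_t(x),\qquad0\le(w_j\cdot x)_+-\hat v_j\le2\zeta_t(x).\tag{13}$$
Since $\kappa\le C\ell$, we have $\|\hat v\|_\infty\le\beta\le\tau/2$, and Lemma 3 applies.

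The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that
$$\sum_t\min\{1,\|x_t(a_t)\|^2_{A_t^{-1}}\}\le2\log\det A_{T+1}.$$
With the Cauchy–Schwarz inequality, it gives $\sum_t\zeta_t(x_t(a_t))\le\Gamma\beta\sqrt{CTm\ell}\le CR$. Also $\beta N_0\le CR$.

Hence each total charge is at most $3B/8+CR+\sqrt{2T\ell}\le B$, and $\mathrm{REW}\ge G-CR$. Let $\mathrm{OPT}'$ be the optimum over the rounds $t>N_0$. Then $\mathrm{OPT}'\ge\mathrm{OPT}-CR$. By (12), it remains to prove
$$\mathrm{OPT}'\le C\kappa G+C\beta\ell.\tag{14}$$

**Step 3: realized and expected surplus.** Put
$$S(\lambda)=\sum_{t>N_0}\max_af_\lambda(x_t(a)),\qquad\bar S(\lambda)=\sum_{t>N_0}F_{\nu_t}(\lambda).$$
Truncate each term of $S(\lambda)$ at $\beta$. This changes nothing on $\mathcal E$. Since $f_\lambda(x)\le\|x\|$, (4) shows that truncation lowers each conditional mean by at most $K\sigma e^{-\ell}\sqrt{\pi/2}\le1/T$.

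Apply the exponential supermartingale bound to the truncated terms divided by $\beta$, using $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. For fixed $\lambda$, outside an additional event of probability at most $2e^{-\ell}\le\delta/3$,
$$S(\lambda)\le2\bar S(\lambda)+\beta\ell,\qquad\bar S(\lambda)\le2S(\lambda)+3\beta\ell.\tag{15}$$
We assume (15) for the deterministic values $0$, $\sigma^2/40$, $\lambda_*$, $\infty$ and, if $\gamma>0$, $\Lambda$. The total failure probability is at most $6\delta$.

**Step 4: deterministic bounds.** We have $\mu\cdot x\le\lambda\sum_j(w_j\cdot x)_++f_\lambda(x)$. Hence
$$\mathrm{OPT}'\le\lambda dB+S(\lambda)\quad\text{for all }\lambda\ge0.\tag{16}$$
By (13), an arm with $\psi(x)=0$ is never discarded, and its score is at least $\mu\cdot x$. So $G\ge S(\infty)$.

We also have three conditional bounds:

- If $Z_{\rm end}<Z_{\max}$, then $\mathrm{OPT}'\le G+BZ_{\rm end}$, by Lemma 3(c), (2) and (13).
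- If $Z_{\rm end}>2Z_{\min}$, then $BZ_{\rm end}\le8\kappa G$, by Lemma 3(b).
- If $Z_{\rm end}\le2Z_{\min}$, then $G\ge S(2Z_{\min})$, since no arm is discarded and each score is at least $\mu\cdot x-2Z_{\min}\psi(x)$.

The first two prove (14) when $2Z_{\min}<Z_{\rm end}<Z_{\max}$. Two cases remain.

**Case 1: $Z_{\rm end}\le2Z_{\min}$.** For Range I, Lemma 5(a), (15) and (16) give
$$\mathrm{OPT}'\le S(0)\le16\,S(2Z_{\min})+25\beta\ell\le16G+25\beta\ell.$$

For Range II, we have $2Z_{\min}\le\lambda_*$, so $G\ge S(\lambda_*)$. Lemma 5(c) gives $\bar S(\lambda_*)\ge TF_0(\lambda_*)/(2D)=B\lambda_*/(2D)$. Thus
$$BZ_{\rm end}\le B\lambda_*/D\le2\bar S(\lambda_*)\le4G+6\beta\ell,$$
and $\mathrm{OPT}'\le5G+6\beta\ell$.

For Range III, $\mathrm{OPT}'\le G+BZ_{\rm end}\le G+2$.

**Case 2: $Z_{\rm end}\ge Z_{\max}$.** Now $BZ_{\max}\le8\kappa G$. For Range I, we have $Z_{\max}\ge d\Lambda$. Lemma 5(b), (15) and (16) give
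$$\mathrm{OPT}'\le BZ_{\max}+24\,S(\infty)+37\beta\ell\le(8\kappa+24)G+37\beta\ell.$$

For Range II, Lemma 5(c) gives $\bar S(\lambda_*)\le DB\lambda_*$. By (15) and (16),
$$\mathrm{OPT}'\le(d+2D)B\lambda_*+\beta\ell\le8\kappa G+\beta\ell.$$

For Range III, $\mathrm{OPT}'\le\beta T\le BZ_{\max}\le8\kappa G$.

This proves (14) in every case, and with it the theorem. ∎
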